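# The Price of a Shared Learning Rate in Best-of-Both-Worlds Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization can attain $\sqrt T$ regret against adversarial losses and logarithmic regret against stochastic ones. The known algorithms give every state its own learning rate, whereas classical policy updates use one step size everywhere. We determine what sharing it costs, within the template of Dann, Wei and Zimmert (2023) for tabular Markov decision processes (MDPs) with known transitions.

With a shared learning rate, Tsallis entropy suffers $\widetilde\Omega(T^{1/3})$ regret on a four-state MDP with fixed losses, and the log barrier suffers $\widetilde\Omega(\sqrt T)$. Every separable regularizer shared by the states, even one redesigned in each episode, suffers $\Omega(H^2SA\ln^2(T)/\Delta_{\min})$ when $S\ge\ln T$, even if only one gap is small. This rate is exact: Shannon entropy with a single adaptive learning rate attains it, together with $\widetilde O(\sqrt T)$ adversarial regret. Finally, Shannon entropy pays $\ln^2T$ even with local non-increasing learning rates. The lower bounds hold for every choice of state bonuses.

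## 1 Introduction

In its textbook form, policy optimization applies one update rule with one step size at every state. Natural policy gradient (Kakade, 2001) works this way, as do the first policy optimization algorithms with regret guarantees under adversarial bandit feedback (Shani et al., 2020; Luo et al., 2021). A single step size is also what remains readily available when a parametric policy replaces the table.

Dann et al. (2023) proved that policy optimization can adapt to stochastic losses without giving up its adversarial guarantee. With Tsallis entropy and known transitions, their stochastic regret is of order $G\ln T$, where $G=\sum_s\sum_{a\ne\pi^\star(s)}H^2/\Delta(s,a)$. Their bound for Shannon entropy is $G\ln^3T$. Much of their design concerns learning rates that track the visitation probabilities of individual states. This raises two questions. Can the same guarantees be reached with one learning rate? And can the extra logarithms of Shannon entropy be removed?

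We show that the answer to both is no, and we identify the best stochastic rate that a shared regularizer can reach. Sharing reverses the ranking of the regularizers: Tsallis entropy incurs polynomial regret, while Shannon entropy becomes optimal. The table lists the leading terms of the stochastic regret.

| Regularizer | Local learning rates | Shared by all states |
|---|---|---|
| Tsallis entropy | $O(G\ln T)$ (Dann et al.) | $\widetilde\Omega(T^{1/3})$ (Theorem 1) |
| Log barrier | $O(G\ln^2T)$ (Dann et al.) | $\widetilde\Omega(T^{1/2})$ (Theorem 1) |
| Shannon entropy | $O(G\ln^3T)$ (Dann et al.), $\Omega(G\ln^2T)$ (Theorem 4) | $O(H^2SA\ln^2(T)/\Delta_{\min})$ (Theorem 3) |
| Any separable one | | $\Omega(H^2SA\min\{S,\ln T\}\ln(T)/\Delta_{\min})$ (Theorem 2) |

All three lower bounds follow from one inequality, which limits how long an importance-weighted estimate can stay in a narrow interval.

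## 2 Related Work

Bubeck and Slivkins (2012) introduced the best-of-both-worlds problem for bandits. Wei and Luo (2018) and Zimmert and Seldin (2021) developed the self-bounding analysis that is now standard for Follow the Regularized Leader (FTRL). Ito et al. (2022) and Jin et al. (2023) obtained guarantees for Shannon entropy, with at least two logarithmic factors. Already with one context, Theorem 4 shows that a second factor is unavoidable for this regularizer with importance-weighted losses.

For MDPs, Jin and Luo (2020) and Jin et al. (2021) run FTRL over occupancy measures with a single learning rate. This does not conflict with our results. A Tsallis penalty on the occupancy measure gives each state an effective rate proportional to the square root of its visitation probability.

The approach of Dann et al. (2023) has been extended to further data-dependent bounds (Li et al., 2026a,b) and to heavy tails (Zhao et al., 2026). These methods keep local learning rates. A commented-out remark in the arXiv source of Dann et al. suggests, without proof, that such rates are necessary. We confirm this for their regret bound, and show that polylogarithmic regret alone does not require them. Recent improvements in the horizon dependence (Li and Tsuchiya, 2026; Schlisselberg et al., 2026) concern adversarial regret.

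The closest lower bounds for families of algorithms concern bandits. Cesa-Bianchi et al. (2017) exhibit failures of Boltzmann exploration on empirical means. Pogodin and Lattimore (2019) prove that a class of importance-weighted FTRL algorithms has quadratic regret variance. We know of no earlier lower bound on the cost of sharing a regularizer between states.

## 3 Notation and Setting

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $[z]_+=\max\{z,0\}$, $[m]=\{1,\dots,m\}$ and $\mathrm{Ent}(p)=\sum_ap(a)\ln(1/p(a))$.

### 3.1 MDP setting

There are $S$ states, arranged in layers $0,\dots,H$, and $A$ actions. The first and last layers are $\{s_0\}$ and $\{s_H\}$, and a known kernel $P$ moves from each layer to the next. Sums over states exclude $s_H$. There are $T\ge3$ episodes, and $2\le A\le T$.

Losses $\ell_t(s,a)\in[0,1]$ are chosen in advance. In episode $t$ the learner executes a policy $\pi_t$ and sees the losses on its trajectory. Let $\mathbb I_t(s,a)$ indicate a visit to $(s,a)$, and let $L_{t,h}$ be the loss collected from layer $h$ onward. We use $h(s)$ for the layer of $s$, $\mu^\pi$ for the occupancy measure, and $V^\pi,Q^\pi$ for the value functions. The regret is
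$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t=1}^T\big(V^{\pi_t}(s_0;\ell_t)-V^\pi(s_0;\ell_t)\big).$$
The expectation $\mathbb E_t$ conditions on the losses and on everything decided before the trajectory of episode $t$.

### 3.2 Adversarial versus stochastic regimes

The adversarial regime places no condition on the losses. In the stochastic regime there are a deterministic policy $\pi^\star$, gaps $\Delta(s,a)\ge\Delta_{\min}>0$ for $a\neq\pi^\star(s)$, and a corruption level $\mathcal C\ge0$ such that
$$\mathrm{Reg}(\pi^\star)\ge\mathbb E\sum_{t=1}^T\sum_s\sum_{a\ne\pi^\star(s)}\mu^{\pi_t}(s,a)\Delta(s,a)-\mathcal C.\tag{1}$$
Our lower bounds use *fixed losses*, meaning the same deterministic loss function in every episode. Then (1) is an equality with the usual gaps and $\mathcal C=0$.

### 3.3 Local versus shared regularizers

A *template algorithm* plays
$$\pi_t(\cdot|s)\in\arg\min_{p\in\triangle(\mathcal A)}\Big\{\sum_{\tau<t}\big\langle p,\widehat Q_\tau(s,\cdot)-B_\tau(s,\cdot)\big\rangle+\psi_t(p;s)\Big\},\qquad \widehat Q_t(s,a)=\frac{\mathbb I_t(s,a)L_{t,h(s)}}{(\mu^{\pi_t}(s)+\gamma_t)\,\pi_t(a|s)},\tag{2}$$
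subject to three conditions:

1. $\pi_t(a|s)>0$ for all $t,s,a$.
2. $0\le\gamma_t\le\Gamma/t$ for a parameter $\Gamma\ge1$.
3. $B_t(s,a)=B_t(s,a')$ whenever $P(\cdot|s,a)=P(\cdot|s,a')$.

Condition 3 holds for every Bellman sum of state bonuses, dilated or not. Some such condition is needed, since unrestricted bonuses can steer (2) to any policy. Under known transitions, the Tsallis and Shannon algorithms of Dann et al. (2023) have this form. There $\Gamma=10^6H^4A^2$, and $B_t$ is the sum of their two bonuses.

The regularizer is *shared* if $\psi_t(p;s)=\sum_af_t(p(a))$, where $f_t$ is convex, differentiable on $(0,1)$ and independent of $s$.

In the lower bounds, $\psi_t$ and $\gamma_t$ may be any functions of the past, of internal randomness, of $T$, and even of the true losses. We do not assume that the algorithm has an adversarial guarantee.

## 4 Main Results and Techniques Overview

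In each statement, $c$ and $K$ are a suitably small and a suitably large absolute constant. We start with the power regularizers $f_t'(p)=-p^{-\kappa}/\eta_t$. The value $\kappa=\frac12$ gives Tsallis entropy, and $\kappa=1$ gives the log barrier.

**Theorem 1.** *Let $\kappa\in(0,1]$, and let the integer $1\le J\le\log_2T$ satisfy $T^{\frac\kappa{1+\kappa}-\frac1J}\ge K\Gamma$. There is an MDP with fixed losses, $H=A=2$, $S=4$ and $\Delta_{\min}=c/J$ with the following property. Every template algorithm with the shared regularizer $f_t'(p)=-p^{-\kappa}/\eta_t$, for arbitrary learning rates $\eta_t>0$, has*
$$\mathrm{Reg}(\pi^\star)\gtrsim\frac1J\,T^{\frac\kappa{1+\kappa}-\frac1J}.$$

A large constant $J$ gives polynomial regret with constant gaps. The choice $J=\lfloor\log_2T\rfloor$ gives $T^{1/3}/\ln T$ for Tsallis entropy and $\sqrt T/\ln T$ for the log barrier. On the same instances, Tsallis entropy with local rates has regret $O(\ln^2T)$. Each instance contains a state whose probability is polynomially small in $T$.

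The next result covers all shared regularizers. No monotonicity in $t$ is required.

**Theorem 2.** *Let $H\ge2$, $A\ge3$ and $S\ge2H+2$. Let $0<\delta\le\Delta\le\min\{\frac12,\,c/\ln(HS/\delta)\}$ and $T\ge(\Gamma HSA/\delta)^K$. There is an MDP with fixed losses and at most $S$ states, in which one suboptimal action has gap $\delta$ and all others have gap at least $\Delta$, such that every template algorithm with a shared regularizer has*
$$\mathrm{Reg}(\pi^\star)\gtrsim\frac{H^2SA}{\delta}\,\min\{S,\ln T\}\,\ln T.$$

Take $\Delta$ as large as allowed, and let $\delta$ be a sufficiently small inverse polynomial in $H,S,A$. The Tsallis bound of Dann et al. is then $O(H^2\ln(T)/\delta)$. Sharing therefore costs a factor $SA\min\{S,\ln T\}$: it loses both the sum over individual gaps and the single logarithm.

For $S\ge\ln T$, the leading term of the following bound matches Theorem 2 in every parameter.

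**Theorem 3.** *Algorithm 1 is a template algorithm with shared Shannon entropy. On every MDP with known transitions and for every $\pi$, it satisfies*
$$\mathrm{Reg}(\pi)\lesssim\sqrt{H^3SAT\ln(A)\ln(T)}+H^3SA\ln T$$
*in the adversarial regime, and*
$$\mathrm{Reg}(\pi)\lesssim U+\sqrt{U\mathcal C}+H^3SA\ln T,\qquad U=\frac{H^2SA\ln^2T}{\Delta_{\min}},$$
*in the stochastic regime.*

When the gaps are comparable, this removes one logarithm from the Shannon bound of Dann et al. A further logarithm cannot be removed, even with their state-action-dependent rates.

**Theorem 4.** *Consider a fan MDP (Section 5.1) with equally likely contexts. Suppose every suboptimal action at a context has gap between $\delta$ and $c/\ln(H\ln(T)/\delta)$, and $T\ge(\Gamma HSA/\delta)^K$. Let a template algorithm use $\psi_t(p;s)=\sum_a\beta_t(s,a)p(a)\ln p(a)$, where each $\beta_t(s,a)>0$ is non-decreasing in $t$. Then*
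$$\mathrm{Reg}(\pi^\star)\gtrsim\sum_{x\in\mathcal X}\sum_{a\ne\pi^\star(x)}\frac{H^2\ln^2T}{\Delta(x,a)}.$$

The next two subsections give the intuition. Complete proofs are in the appendices.

### 4.1 Narrow strips force exploration

Consider $n$ episodes in which an action with gap $\Delta$ is played with probability $q$ per episode. Its cumulative estimated gap has variance about $H^2/q$ per episode. Yet its expected absolute value is only $O(\Delta n)$, because a negative estimate makes the learner play the action.

Such a process can spend most of its time in a strip of width $y$ only if $nH^2/q\lesssim y\Delta n$. This is a discrete version of the classical bound on occupation times from Tanaka's formula. The action's regret $n\Delta q$ is therefore at least of order $nH^2/y$, whatever its gap.

### 4.2 Sharing forces narrow strips

The derivative $f_t'$ converts action probabilities into estimated gaps. At a frequent state with gap $\delta$, an estimate of size $\delta n$ must push the bad action's probability down to roughly $1/n$. So $f_t'$ has total range $O(\delta n)$ over about $\ln n$ dyadic scales of probability.

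A state visited with probability $\mu$ explores near the scale $1/(\mu n)$. By varying $\mu$, an MDP can probe all of these scales, and most of them correspond to strips of width $O(\delta n/\ln n)$.

Power regularizers spend almost all of their range on the smallest probabilities, which leaves polynomially narrower strips for rare states. Shannon entropy divides its range equally among the scales.

## 5 Hard Instances and Algorithm

### 5.1 Fan MDPs

A *fan MDP* has $H\ge2$ and actions $\{0,\dots,A-1\}$. Layer 1 is a set $\mathcal X$ of *contexts*, and every other layer has one state, so $S=|\mathcal X|+H$. Every action at $s_0$ leads to $x\in\mathcal X$ with probability $\mu(x)>0$.

The losses are $\ell(s,a)=\frac12+\Delta(s,a)$, with $\Delta(s,0)=0$. For $a\ne0$, we take $\Delta(s,a)\in(0,\frac12]$ at contexts and $\Delta(s,a)=\frac12$ elsewhere. Transitions ignore the actions, so $\pi^\star\equiv0$ and $\Delta$ is the gap function. Also, $H/4\le L_{t,1}\le H$.

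For a context $x$ and an action $a\neq0$, define
$$q_t(x,a)=\mu(x)\pi_t(a|x),\qquad X_t(x,a)=\sum_{\tau<t}\big(\widehat Q_\tau(x,a)-\widehat Q_\tau(x,0)\big).$$
Let $N=\mathbb E\sum_{t\le T}\sum_{x}\sum_{a\ne0}q_t(x,a)$ be the expected number of suboptimal plays at contexts.

By Condition 3, the bonuses cancel from the optimality conditions of (2). Under a shared regularizer, these conditions give
$$X_t(x,a)=f_t'(\pi_t(0|x))-f_t'(\pi_t(a|x)).\tag{3}$$
Under the regularizer of Theorem 4, they give
$$X_t(x,a)=\beta_t(x,0)\big(1+\ln\pi_t(0|x)\big)-\beta_t(x,a)\big(1+\ln\pi_t(a|x)\big).\tag{4}$$
In both cases,
$$\pi_t(0|x)\ge\tfrac23\quad\Longrightarrow\quad X_t(x,a)\ge0.\tag{5}$$

### 5.2 Shannon entropy with one learning rate

Our algorithm applies the entropy-driven schedule of Ito et al. (2022) to the expected entropy along a whole trajectory. It uses the dilated bonus of Luo et al. (2021). From Dann et al. (2023) we take the choice $\gamma_t\propto1/t$ and the idea of charging the FTRL penalty to the bonus.

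> **Algorithm 1.** Set $\bar h=H\ln A$, $\lambda=\sqrt{H^2SA\ln T}$, $\beta_0=9H\lambda\sqrt{\bar h}$ and $\gamma_t=9H^2/t$. For $t=1,\dots,T$:
>
> 1. Let $E_t=\bar h+\sum_{\tau<t}h_\tau$ and $\beta_t=\beta_{t-1}+\lambda/\sqrt{E_t}$.
> 2. Play $\pi_t(a|s)\propto\exp\big(-\frac1{\beta_t}\sum_{\tau<t}(\widehat Q_\tau(s,a)-B_\tau(s,a))\big)$, and form $\widehat Q_t$ as in (2).
> 3. Let $h_t=\sum_s\mu^{\pi_t}(s)\,\mathrm{Ent}(\pi_t(\cdot|s))$ and
> $$b_t(s)=(\beta_t-\beta_{t-1})\,\mathrm{Ent}(\pi_t(\cdot|s))+\frac{H^2A/\beta_t+H\gamma_t}{\mu^{\pi_t}(s)+\gamma_t}.$$
> 4. Starting from $B_t(s_H,\cdot)=0$, compute
> $$B_t(s,a)=b_t(s)+\big(1+\tfrac1H\big)\,\mathbb E_{s'\sim P(\cdot|s,a),\,a'\sim\pi_t(\cdot|s')}\big[B_t(s',a')\big].$$

## 6 Sketch of Regret Analysis

As in Auer and Chiang (2016), we divide time into geometrically growing windows. For $n\le T/2$, let $W_n=\{n,\dots,2n-1\}$. For events $\mathcal E_t$, write $\mathbb P_n(\mathcal E_t)=\frac1n\sum_{t\in W_n}\Pr(\mathcal E_t)$. Call $n$ *late* for $(x,a)$ if
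$$n\mu(x)\ge\Gamma\qquad\text{and}\qquad n\mu(x)\Delta(x,a)\ge6H(N+1).$$

The next three lemmas concern a template algorithm on a fan MDP that satisfies (5). We fix a context $x$, an action $a\ne0$ and a late $n$, and drop $(x,a)$ from the notation. The proofs are in Appendix A.

**Lemma 5.** *For all $t\le2n$, $\mathbb E|X_t|\le3\Delta n$.*

A *center* is a process $Z_t$ of one of two kinds:

- **(a)** $Z_t=X_t(x,a')$ for an action $a'\notin\{0,a\}$ with the same gap as $a$.
- **(b)** $Z_t$ is non-decreasing in $t$, lies in $[0,48\Delta n]$, and is determined before the trajectory of episode $t$.

**Lemma 6 (Strip inequality).** *Let $K_0=2^{15}$. For every center and all $y,\theta>0$,*
$$\mathbb P_n\big(|X_t-Z_t|\le y,\ q_t\le\theta\big)\le K_0\frac\Delta H\Big(1+\frac{y\theta}H\Big).$$

To avoid losing logarithmic factors, we treat all scales of $q_t$ together.

**Lemma 7.** *Fix a center, $y>0$ and an integer $J\ge1$, and let $\theta=2^J/n$. Let $\mathcal E_t$ be the event that either $q_t\le1/n$, or some $j\in[J]$ has $q_t\le2^{1-j}\theta$ and $|X_t-Z_t|\le j^3y$. Then, with $K_1=52K_0$,*
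$$\mathbb P_n(\mathcal E_t)\le K_1\frac\Delta H\Big(J+\frac{y\theta}H\Big).$$

The upper bound rests on the following lemma, proved in Appendix D.

**Lemma 8.** *For every $\pi$, Algorithm 1 satisfies $\mathrm{Reg}(\pi)\lesssim\lambda\sqrt{\mathbb E\sum_th_t}+H^3SA\ln T$.*

**Final bounds.** Each lower bound comes from one choice of center. Theorem 1 uses $Z_t=0$ (Appendix B). Theorem 2 uses a second suboptimal action (Appendix C). Theorem 4 uses a combination of the inverse learning rates (Appendix E). Theorem 3 follows from Lemma 8 by self-bounding.

## 7 Conclusion

Within the template of Dann et al. (2023), local learning rates are necessary for a single logarithm and for a sum over individual gaps. With Tsallis entropy or the log barrier, they are necessary for any polylogarithmic guarantee that is uniform over transition kernels. Without them, the optimal leading term is $H^2SA\ln^2(T)/\Delta_{\min}$ for $S\ge\ln T$, and softmax policies attain it.

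These lower bounds are about the template (2). They do not cover forced exploration, clipped estimators, learned loss predictions, bonuses that violate Condition 3, or mirror descent with varying steps. Whether one of these devices can replace local rates is open. The optimal shared rate for $S<\ln T$ is also open. For unequal gaps, one factor of $\ln T$ still separates Theorem 4 from the Shannon bound of Dann et al.

## References

- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
- N. Cesa-Bianchi, C. Gentile, G. Lugosi and G. Neu. Boltzmann exploration done right. NeurIPS, 2017.
- C. Dann, C.-Y. Wei and J. Zimmert. Best of both worlds policy optimization. arXiv:2302.09408, 2023.
- S. Ito, T. Tsuchiya and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. NeurIPS, 2022.
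- T. Jin and H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. NeurIPS, 2020.
- T. Jin, L. Huang and H. Luo. The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition. NeurIPS, 2021.
- T. Jin, J. Liu and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS, 2023.
- S. Kakade. A natural policy gradient. NeurIPS, 2001.
- M. Li and T. Tsuchiya. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.
- M. Li, T. Tsuchiya and K. Yamanishi. Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903, 2026a.
- M. Li, T. Tsuchiya and K. Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026b.
- H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
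- R. Pogodin and T. Lattimore. On first-order bounds, variance and gap-dependent bounds for adversarial bandits. arXiv:1903.07890, 2019.
- O. Schlisselberg, A. Cohen and Y. Mansour. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- L. Shani, Y. Efroni, A. Rosenberg and S. Mannor. Optimistic policy optimization with bandit feedback. ICML, 2020.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- C. Zhao, S. Ito, F. Kong, J. Zuo and V. Y. F. Tan. Best-of-both-worlds proximal policy optimization for heavy-tailed Markov decision processes. arXiv:2612.41849, 2026.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

# Appendices

## A Occupation Bounds (Lemmas 5, 6 and 7)

**Proof of Lemma 5.** The loss after layer 1 has the same conditional law whichever action is taken at $x$. Hence
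$$\mathbb E_t[X_{t+1}-X_t]=\frac{\mu}{\mu+\gamma_t}\,\Delta\in[0,\Delta],\tag{6}$$
and $\mathbb EX_t\le2\Delta n$.

Let $O_t=[-X_t-2H/\mu]_+$. If $\pi_t(0|x)\ge\frac23$, then $X_t\ge0$ by (5) and $\widehat Q_t(x,0)\le2H/\mu$, so $O_{t+1}=0$. Otherwise $O_{t+1}\le O_t+\widehat Q_t(x,0)$, where $\mathbb E_t\widehat Q_t(x,0)\le H$.

An episode of the second kind contains a suboptimal play at $x$ with probability at least $\mu/3$. The expected number of such episodes is therefore at most $3N/\mu$. It follows that
$$\mathbb E[-X_t]_+\le\frac{2H}\mu+\frac{3HN}\mu\le\frac{\Delta n}2,$$
because $n$ is late. The identity $|X_t|=X_t+2[-X_t]_+$ completes the proof. ∎

**Proof of Lemma 6.** Put $Y_t=X_t-Z_t$ and write $Y_{t+1}=Y_t+\xi_t-\zeta_t$ as follows.

- For a center of kind (a), $\xi_t=\widehat Q_t(x,a)-\widehat Q_t(x,a')$ and $\zeta_t=0$.
- For a center of kind (b), $\xi_t=\widehat Q_t(x,a)-\widehat Q_t(x,0)$ and $\zeta_t=Z_{t+1}-Z_t\ge0$.

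In both cases $|\mathbb E_t\xi_t|\le\Delta$ by (6), $\sum_{t\in W_n}\zeta_t\le48\Delta n$, and $\mathbb E|Y_{2n}|\le51\Delta n$ by Lemma 5.

Define $\phi(z)=z^2/(4y)$ for $|z|\le2y$, and $\phi(z)=|z|-y$ otherwise. This function is convex and 1-Lipschitz, with $0\le\phi(z)\le|z|$. Let
$$D_t=\phi(Y_t+\xi_t)-\phi(Y_t)-\phi'(Y_t)\xi_t\ge0.$$
Then $\phi(Y_{t+1})\ge\phi(Y_t)+\phi'(Y_t)\xi_t+D_t-\zeta_t$. Taking expectations and summing gives
$$\sum_{t\in W_n}\mathbb ED_t\le\mathbb E|Y_{2n}|+\Delta n+48\Delta n\le100\Delta n.\tag{7}$$

If $|z|\le y$ and $u\ge0$, then $\phi'(z+u)-\phi'(z)\ge\min\{u,y\}/(2y)$. Integrating in $u$ shows that $D_t\ge\frac{\xi_t}4\min\{1,\xi_t/y\}$ whenever $|Y_t|\le y$ and $\xi_t\ge0$.

The pair $(x,a)$ is played with conditional probability $q_t$. In that case $\xi_t\ge H/(8q_t)$, since $L_{t,1}\ge H/4$ and $\gamma_t\le\Gamma/n\le\mu$. Thus, on the event $\{|Y_t|\le y,\ q_t\le\theta\}$,
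$$\mathbb E_tD_t\ge\frac H{32}\min\Big\{1,\frac H{8y\theta}\Big\}\ge\frac H{256}\Big(1+\frac{y\theta}H\Big)^{-1}.$$
Comparing with (7) proves the lemma, as $25600\le K_0$. ∎

**Proof of Lemma 7.** Markov's inequality with Lemma 5, and Lemma 6 with the center $0$, give
$$\mathbb P_n(q_t\le1/n)\le\mathbb P_n(|X_t|>Hn)+\mathbb P_n(|X_t|\le Hn,\ q_t\le1/n)\le(3+2K_0)\frac\Delta H.$$
By Lemma 6, the event indexed by $j$ has probability at most $K_0\frac\Delta H\big(1+j^32^{1-j}\frac{y\theta}H\big)$. Add these bounds and use $\sum_{j\ge1}j^32^{1-j}=52$. ∎

## B Tsallis Entropy and Log Barrier (Theorem 1)

**The instance.** Set $c=1/(8K_0)$, $c'=c/144$, $K=3/c'$ and
$$n=\lfloor T/2\rfloor,\qquad r=T^{1/J},\qquad\Delta=\frac cJ,\qquad M=\frac{c'\,n^{\kappa/(1+\kappa)}}r,\qquad\mu=\frac{24M}{\Delta n}.$$
The assumption on $T$ gives $M\ge\Gamma\ge1$. Since $M\le c'\sqrt n$ and $J\le\log_2T\le3\sqrt n$, we have $\mu\le\frac12$.

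Take the fan MDP with $H=A=2$ and contexts $x_0,x_1$ of probabilities $1-\mu$ and $\mu$. Both have gap $\Delta$. Since $\mathrm{Reg}(\pi^\star)\ge\Delta N$, it suffices to prove $N>M$. Suppose instead that $N\le M$. Then $n$ is late for both contexts.

**A typical episode.** Write $p^i=\pi_t(1|x_i)$, $q^i=q_t(x_i,1)$ and $X^i=X_t(x_i,1)$. Each of the following statements fails with $\mathbb P_n$-probability at most $\frac18$:

1. $q^0+q^1\le8M/n$, by Markov's inequality.
2. $|X^0|\le24\Delta n$, by Lemma 5.
3. $|X^1|\le24\Delta n$, by Lemma 5.
4. No $j\in[J]$ has both $|X^1|\le r^j$ and $q^1\le r^{-j}$. Indeed, Lemma 6 bounds each of these $J$ events by $K_0\Delta$.

Fix an episode and a history for which all four hold. Then $p^0\le16M/n\le\frac12$ and $p^1\le\Delta/3\le\frac12$. By (3),
$$X^i=g(p^i)/\eta_t\ge0,\qquad\text{where }g(p)=p^{-\kappa}-(1-p)^{-\kappa}.$$

**The rare context needs a small learning rate.** Let $j\in[J]$ be the least index with $X^1\le r^j$. It exists because $24\Delta n\le T=r^J$. Statement 4 gives $q^1>r^{-j}$. As $q^1\le8M/n\le1/r$, we must have $j\ge2$, and so $X^1>r^{j-1}$. Using $p\,g(p)\le1$,
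$$\frac1r<q^1X^1=\frac{\mu\,p^1g(p^1)}{\eta_t}\le\frac\mu{\eta_t}.$$
Thus $\eta_t<\mu r$.

**The frequent context needs a large one.** Since $g(p)\ge p^{-\kappa}-2$ for $p\le\frac12$,
$$\Big(\frac n{16M}\Big)^\kappa\le2+g(p^0)=2+\eta_tX^0\le2+\mu r\cdot24\Delta n\le578Mr.$$
Hence $n^\kappa\le9248(Mr)^{1+\kappa}\le9248\,c'n^\kappa<n^\kappa$, a contradiction. ∎

## C Arbitrary Shared Regularizers (Theorem 2)

**The instance.** Let $c=1/(10240K_1)$ and
$$m=\min\big\{S-H-1,\ \lfloor\tfrac18\log_2T\rfloor\big\},\qquad k=\Big\lfloor\frac{S-H-1}m\Big\rfloor,\qquad\rho=\frac{H^2Akm^2}\delta,\qquad\varepsilon=\frac\delta{32\rho}.$$
Then $km\ge S/4$ and $m\gtrsim\min\{S,\ln T\}$. It suffices to show $\mathrm{Reg}(\pi^\star)\gtrsim\rho\ln T$.

For each *level* $i\in[m]$, the fan MDP has $k$ contexts of probability $\varepsilon2^{-i}$. One more context $x_0$ receives the remaining probability, which is at least $\frac12$. Set $\Delta(x_0,1)=\delta$, and give every other suboptimal action at a context the gap $\Delta$.

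Define the integer $J$ by
$$2^J\le\frac{cH^2m}{\Delta\delta}<2^{J+1}.$$
Then $1\le J\le3\ln(HS/\delta)$, so $\Delta J\le3c$.

We may assume $\mathrm{Reg}(\pi^\star)\le\rho\ln T$, which gives $N\le\rho\ln(T)/\delta$. Each of $\Gamma,H,1/\delta,\rho,1/\varepsilon,2^J$ is at most a fixed power of $\Gamma HSA/\delta$, and $2^m\le T^{1/8}$. So, for $K$ large, every integer $n\in[\sqrt T,T/2]$ is late for all suboptimal pairs at contexts. Moreover, $p_0=1/(\varepsilon n)$ satisfies $2^{m+J}p_0\le\frac12$.

Fix such an $n$, and let $R_n$ be the expected regret incurred at contexts during $W_n$. We claim that
$$R_n\ge c\rho/16.\tag{8}$$
Summing (8) over the powers of two in $[\sqrt T,T/2]$ proves the theorem. To prove (8), we may assume $R_n\le\rho$.

**Step 1: the range of $f_t'$ is small.** The average of $\mathbb E[1-\pi_t(0|x_0)]$ over $W_n$ is at most $2\rho/(\delta n)=p_0/16$. By Markov's inequality and Lemma 5, the event
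$$\mathcal G_t=\big\{1-\pi_t(0|x_0)\le p_0,\ \ X_t(x_0,1)\le48\delta n\big\}$$
has $\mathbb P_n(\mathcal G_t)\ge\frac78$. On this event, (3) and the monotonicity of $f_t'$ give
$$f_t'(\tfrac12)-f_t'(p_0)\le48\delta n.\tag{9}$$

**Step 2: most levels see a narrow strip.** For $i\in[m]$ and $j\in[J]$, define
$$d_t(i,j)=f_t'(2^{i+J}p_0)-f_t'(2^{i+J-j}p_0)\ge0.$$
For fixed $j$, these $m$ intervals of probabilities lie in $[p_0,\frac12]$. They cover each interval $[2^up_0,2^{u+1}p_0]$ at most $j$ times. By (9), $\sum_id_t(i,j)\le48j\delta n$ on $\mathcal G_t$.

Let $y=640\delta n/m$. Call level $i$ *flat* at time $t$ if $d_t(i,j)\le j^3y$ for all $j\in[J]$. On $\mathcal G_t$, the number of levels that are not flat is at most $\sum_{j\ge1}\frac{48m}{640j^2}\le\frac m8$. Therefore
$$\frac1m\sum_{i=1}^m\mathbb P_n(i\text{ is flat})\ge\Big(\frac78\Big)^2\ge\frac34.\tag{10}$$

**Step 3: flat levels must explore.** Let $\theta=2^J/n$. Fix a context $x$ of level $i$ and two distinct nonzero actions $a,a'$. At this context, $q_t=2^v/n$ corresponds to the action probability $2^{i+v}p_0$.

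Suppose that $i$ is flat and $q_t(x,a)\le q_t(x,a')\le\theta$. Either $q_t(x,a)\le1/n$, or some $j\in[J]$ has $2^{-j}\theta<q_t(x,a)\le2^{1-j}\theta$. In the second case, (3) gives
$$|X_t(x,a)-X_t(x,a')|=f_t'(\pi_t(a'|x))-f_t'(\pi_t(a|x))\le d_t(i,j)\le j^3y.$$
So the event of Lemma 7 occurs, with the center $X_t(x,a')$. Applying that lemma to both orders of $a$ and $a'$,
$$\mathbb P_n\big(i\text{ is flat},\ \max\{q_t(x,a),q_t(x,a')\}\le\theta\big)\le2K_1\Big(\Delta J+\frac{640\,\Delta\delta\,2^J}{H^2m}\Big)\le2K_1\cdot643c\le\frac14.$$

At each context other than $x_0$, choose $\lfloor(A-1)/2\rfloor\ge A/4$ disjoint pairs of nonzero actions. Averaged over the levels, (10) shows that a pair contains an action with $q_t>\theta$ with probability at least $\frac12$. Hence
$$R_n\ge km\cdot\frac A4\cdot\frac12\cdot n\theta\Delta\ge\frac{kmA}8\cdot\frac{cH^2m}{2\delta}=\frac{c\rho}{16}.$$
This is (8). ∎

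## D Analysis of Algorithm 1 (Lemma 8 and Theorem 3)

Algorithm 1 is (2) with $f_t(p)=\beta_tp\ln p$ and $\Gamma=9H^2$. Since $0\le h_t\le\bar h$, we have
$$\sum_{\tau\le t}h_\tau\le E_t\le t\bar h,\qquad\beta_t\ge\frac{\lambda t}{\sqrt{E_t}}\ge\lambda\sqrt{t/\bar h}.\tag{11}$$

**Proof of Lemma 8.**

*Size of the bonus.* Using (11), $H\le S$, $A\le T$ and $\lambda^2\bar h\ge H^4$, each of the three terms below is at most $1/(9H^2)$:
$$\frac{b_t(s)}{\beta_t}\le\frac{\lambda\ln A}{\beta_0\sqrt{\bar h}}+\frac{H^2A}{\beta_t^2\gamma_t}+\frac H{\beta_0}\le\frac1{3H^2}.$$
Hence $0\le B_t(s,a)\le3H\max_{s'}b_t(s')\le\beta_t/H$.

*Regret at one state.* Fix $s$ and omit it from the notation. Let $z_t=\widehat Q_t-B_t$, $w_t=\sum_{\tau\le t}z_\tau$ and
$$\Phi(w,\beta)=\min_p\{\langle p,w\rangle-\beta\,\mathrm{Ent}(p)\}=-\beta\ln\sum_ae^{-w(a)/\beta}.$$
We have $z_t\ge-\beta_t$, and $e^{-u}\le1-u+u^2$ for $u\ge-1$. Therefore
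$$\Phi(w_t,\beta_t)-\Phi(w_{t-1},\beta_t)=-\beta_t\ln\langle\pi_t,e^{-z_t/\beta_t}\rangle\ge\langle\pi_t,z_t\rangle-\frac{\langle\pi_t,z_t^2\rangle}{\beta_t}.$$
Substituting $p=\pi_t$ in the definition of $\Phi(w_{t-1},\beta_{t-1})$ gives
$$\Phi(w_{t-1},\beta_t)-\Phi(w_{t-1},\beta_{t-1})\ge-(\beta_t-\beta_{t-1})\,\mathrm{Ent}(\pi_t).$$
Sum both inequalities over $t$. With $\Phi(0,\beta_0)=-\beta_0\ln A$ and $\Phi(w_T,\beta_T)\le\langle\pi,w_T\rangle$, this yields
$$\sum_t\langle\pi_t-\pi,z_t\rangle\le\beta_0\ln A+\sum_t\Big((\beta_t-\beta_{t-1})\,\mathrm{Ent}(\pi_t)+\frac{\langle\pi_t,z_t^2\rangle}{\beta_t}\Big).$$

Write $Q_t=Q^{\pi_t}(s,\cdot\,;\ell_t)$, $\mu_t=\mu^{\pi_t}(s)+\gamma_t$ and $\bar B_t=\langle\pi_t,B_t\rangle$. We have $z_t^2\le\widehat Q_t^2+B_t^2$ and $\mathbb E_t\widehat Q_t=(1-\gamma_t/\mu_t)Q_t$. Moreover,
$$\mathbb E_t\langle\pi_t,\widehat Q_t^2\rangle\le\frac{H^2A}{\mu_t},\qquad\frac{\langle\pi_t,B_t^2\rangle}{\beta_t}\le\frac{\bar B_t}H,\qquad\langle\pi_t-\pi,Q_t-\mathbb E_t\widehat Q_t\rangle\le\frac{H\gamma_t}{\mu_t}.$$
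By the definition of $b_t$, these bounds combine to
$$\mathbb E\sum_t\langle\pi_t-\pi,Q_t\rangle\le\beta_0\ln A+\mathbb E\sum_t\Big(b_t+\big(1+\tfrac1H\big)\bar B_t-\langle\pi,B_t\rangle\Big).\tag{12}$$

*Summing over states.* This step is the dilated-bonus argument of Luo et al. (2021). Multiply (12) by $\mu^\pi(s)$ and sum over $s$. By the performance difference lemma, the left side becomes $\mathrm{Reg}(\pi)$.

By the recursion for $B_t$, the summand on the right of (12) equals
$$\big(1+\tfrac1H\big)\Big(\bar B_t(s)-\mathbb E_{a\sim\pi(\cdot|s),\,s'\sim P(\cdot|s,a)}\bar B_t(s')\Big).$$
Its weighted sum telescopes to $(1+\frac1H)\bar B_t(s_0)\le3\sum_s\mu^{\pi_t}(s)b_t(s)$. Thus
$$\mathrm{Reg}(\pi)\le H\beta_0\ln A+3\,\mathbb E\sum_t\Big(\frac{\lambda h_t}{\sqrt{E_t}}+\frac{H^2SA}{\beta_t}+HS\gamma_t\Big).$$
By (11), each of the first two sums is at most $2\lambda\sqrt{E_{T+1}}$. The third is at most $18H^3S\ln T$. Both $\lambda\sqrt{\bar h}$ and $H\beta_0\ln A=9H^{7/2}\sqrt{SA\ln T}\,(\ln A)^{3/2}$ are $O(H^3SA\ln T)$. Jensen's inequality completes the proof. ∎

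**Proof of Theorem 3.** The adversarial bound follows from Lemma 8 and $h_t\le H\ln A$.

For the stochastic bound, fix $s$. Put weight $1-1/T$ on $\pi^\star(s)$ and $T^{-2}$ on each other action. These weights sum to at most one, so Gibbs' inequality gives
$$\mathrm{Ent}(p)\le\frac2T+2\big(1-p(\pi^\star(s))\big)\ln T.$$
Let $R=\max_\pi\mathrm{Reg}(\pi)$. By (1),
$$\mathbb E\sum_th_t\le2H+\frac{2(R+\mathcal C)\ln T}{\Delta_{\min}}.$$
Lemma 8 now gives $R\lesssim\sqrt{U(R+\mathcal C)}+H^3SA\ln T$. Solving for $R$ proves the claim. ∎

## E Shannon Entropy with Local Rates (Theorem 4)

Take $c$ as in Appendix C. We may assume $\mathrm{Reg}(\pi^\star)\le H^2SA\ln^2(T)/\delta$, so that $N\le H^2SA\ln^2(T)/\delta^2$.

Fix a context $x$, an action $a\ne0$ with gap $\Delta$, and an integer $n\in[\sqrt T,T/2]$. Write $\mu=\mu(x)\ge1/S$. Define $J$, $\theta$ and $\Lambda$ by
$$2^J\le\frac{cH^2\ln T}{\Delta^2}<2^{J+1},\qquad\theta=\frac{2^J}n,\qquad\Lambda=\ln\frac\mu\theta-1.$$
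Then $1\le J\le3\ln(H\ln(T)/\delta)$, so $\Delta J\le3c$. For $K$ large, $n$ is late, $\Lambda\ge\frac14\ln T$, and $N/(\mu n)\le1/(32\ln T)$. By Markov's inequality and Lemma 5, the event
$$\mathcal G_t=\Big\{1-\pi_t(0|x)\le\frac1{4\ln T},\ \ X_t\le24\Delta n\Big\}$$
has $\mathbb P_n(\mathcal G_t)\ge\frac34$.

Identity (4) can be written as
$$X_t=\beta_t(x,0)\big(1+\ln\pi_t(0|x)\big)+\beta_t(x,a)\Big(\Lambda+\ln\frac\theta{q_t}\Big).$$
Let $\bar Z_t=\beta_t(x,0)+\Lambda\beta_t(x,a)$. The $\beta_t$ are non-decreasing, so $Z_t=\min\{\bar Z_t,48\Delta n\}$ is a center of kind (b).

Suppose that $\mathcal G_t$ holds and $q_t\le\theta$. Then $|\ln\pi_t(0|x)|\le1/(2\ln T)\le\frac12$. Hence $\bar Z_t\le2X_t\le48\Delta n$, and $Z_t=\bar Z_t$. If also $2^{-j}\theta<q_t\le2^{1-j}\theta$ for some $j\in[J]$, then
$$|X_t-Z_t|\le\frac{\beta_t(x,0)}{2\ln T}+j\beta_t(x,a)\le\frac{4jZ_t}{\ln T}\le jy,\qquad\text{where }y=\frac{192\Delta n}{\ln T}.$$
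So $\mathcal G_t\cap\{q_t\le\theta\}$ is contained in the event of Lemma 7. Its probability is at most $K_1(3c+192c)\le\frac14$.

It follows that $\mathbb P_n(q_t>\theta)\ge\frac12$. During $W_n$, the pair $(x,a)$ therefore contributes regret at least
$$\frac{n\theta\Delta}2\ge\frac{cH^2\ln T}{4\Delta}.$$
Summing over all such pairs and over the powers of two in $[\sqrt T,T/2]$ completes the proof. ∎
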